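\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Context-aware Privacy Bounds for Histogram Publication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the publication of a histogram of $n$ independent records over $k$ bins. The \emph{pointwise maximal leakage} (PML) of each record must be at most $\eps$ for every outcome and every prior that gives each bin probability at least $\alpha$. Saeidian et al.\ found the exact leakage of the Laplace mechanism in this model. We extend their bound to Laplace noise on a coarse lattice, which gives the same guarantee while leaving all bins unchanged with high probability. For $\eps\le 1/4$ and small $\delta$, this mechanism is exact with probability $1-\delta$ once $n$ is of order $\log(k/\delta)/(\alpha\eps^2)$, and we prove that every mechanism needs this many records. We then find the sharp constants. For $k\to\infty$ we determine the limit of the least possible leakage, which yields a sharp threshold for exact publication. For fixed $k$ we determine the optimal error exponent.
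\end{abstract}

\begin{IEEEkeywords}
Privacy, pointwise maximal leakage, Laplace mechanism, histogram query, sharp threshold, error exponent.
\end{IEEEkeywords}

\section{Introduction}
Tables of counts are among the most frequently published summaries of personal data. They are usually protected by adding Laplace noise to each count, which ensures \emph{differential privacy} (DP)~\cite{dmns}. This protection makes no use of how the data were generated, and the counts are perturbed equally whether the database has ten records or ten million.

\emph{Pointwise maximal leakage} (PML)~\cite{pml} measures how much an outcome can raise the probability of a secret above its prior value. Bounding the PML of each record under all product priors is equivalent to DP~\cite{rethinking}, so it is natural to ask what a smaller class of priors allows. Saeidian, Yavuzy{\i}lmaz, Grosse, Schuppe and Oechtering~\cite{source} considered independent records that fall in each of $k$ bins with probability at least $\alpha$. They proved that Laplace noise of scale $b$ leaks at most $F(2/b)$ about each record, where
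\begin{equation}\label{eq:F}
F(\lambda):=\lambda-\log(1-\alpha+\alpha e^{\lambda})=-\log\big(\alpha+(1-\alpha)e^{-\lambda}\big).
\end{equation}
For large $b$, this improves on the DP parameter $2/b$ by a factor of about $1-\alpha$. The gain does not grow with the number $n$ of records, and it vanishes as $k$ grows.

The bound $F(2/b)$ is attained, so further progress requires a different noise distribution. We keep the privacy requirement and the priors of~\cite{source} unchanged and ask for the best bound over all mechanisms.

\textbf{Contributions.} Theorem~\ref{thm:main} bounds the PML of Laplace noise supported on $s\bZ$. For $s=1$ it gives $F(2/b)$. For larger $s$ it gives any desired guarantee $F(\lambda)$ while the published histogram is \emph{exact} except with probability $2k\exp(-\lambda^2e^{-\lambda}\alpha(n-1)/96)$. Three further results concern the optimum over all mechanisms.
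\begin{itemize}
\item[(a)] For $\eps\le1/4$ and small $\delta$, exact publication with leakage $\eps$ and error probability $\delta$ takes $\Theta(\log(k/\delta)/(\alpha\eps^2))$ records, with absolute constants (Theorem~\ref{thm:order}).
\item[(b)] When $k\to\infty$, the least possible leakage has an explicit limit (Theorem~\ref{thm:large}). Exact publication therefore has a sharp threshold, which for small $\eps$ lies at $n\approx 2(2-k\alpha)^2\log k/(\alpha\eps^2)$.
\item[(c)] When $k$ is fixed, the least error probability is $\exp(-nI^*+O(\log n))$ with an explicit $I^*$, for every $0<\eps<\log(1/\alpha)$ (Theorem~\ref{thm:fixed}).
\end{itemize}

\textbf{Other related works.} Zhao et al.~\cite{zhao} extended~\cite{source} to linear queries. They retain the Laplace mechanism, and for histograms their bound is $F(2/b)$. Grosse et al.~\cite{grosse} study lower-bounded priors in the local model.

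Using the randomness of the other records in place of noise is the idea behind noiseless and distributional privacy~\cite{noiseless,coupled}; see also~\cite{smoothed}. The guarantees obtained there for histograms have an additive slack, so they allow rare outcomes that disclose a record. A folklore device removes such a slack by mixing in a uniformly random output~\cite[Lemma~3.2]{lemmas}. For fixed $k$, these ideas already point to an exponentially small error probability. We use this device in Theorem~\ref{thm:fixed}, where our contribution is the exact exponent. However, the device loses a factor equal to the number of histograms, which is exponential in $k$. The mechanisms of Theorems~\ref{thm:main} and~\ref{thm:large} avoid that loss.

Our proofs borrow two further ideas. The splitting of each record into a uniform part and a remainder is the \emph{privacy blanket} of Balle et al.~\cite{blanket}, and the linear statistics in Lemma~\ref{lem:converse} are analogues of their privacy amplification variables. The derivation of negative correlation from stable polynomials follows~\cite{bbl}.

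\section{Preliminaries}
\subsection{Notation}
The database is $X=(D_1,\dots,D_n)$. We identify each record with its bin, so $D_i\in[k]:=\{1,\dots,k\}$, and we assume $n,k\ge2$. The histogram is $H=\sum_i e_{D_i}$, where $e_1,\dots,e_k$ are the unit vectors, and $H'=H-e_{D_1}$ is the histogram of the records other than $D_1$. For $\alpha\in(0,1/k]$ we put
\begin{equation*}
\mu:=\alpha(n-1),\qquad \rho:=1-k\alpha .
\end{equation*}
Let $\cP_\alpha$ be the set of distributions on $[k]$ with all masses at least $\alpha$. It is the convex hull of $\pi^z:=\alpha\one+\rho e_z$, $z\in[k]$. Let $\cQ_\alpha$ be the set of products $p_1\times\dots\times p_n$ with all $p_i\in\cP_\alpha$. Logarithms are natural, $t_+=\max\{t,0\}$, $*$ is convolution, and $\KL$ is relative entropy.

\subsection{Pointwise Maximal Leakage}
We use the following form of PML and refer to~\cite{pml} for its operational meaning.

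\begin{definition}
Let $Y$ be the output of a mechanism with input $X$. The PML from $D_i$ to an outcome $y$ of positive probability is
\begin{equation*}
\ell(D_i\to y):=\log\max_{j\in[k]}\frac{\bP(Y=y\mid D_i=j)}{\bP(Y=y)} .
\end{equation*}
The mechanism satisfies \emph{$\eps$-PML} if $\ell(D_i\to y)\le\eps$ for all $i$, all such $y$ and all $P_X\in\cQ_\alpha$.
\end{definition}

Densities replace probabilities when $Y$ is continuous. Rounding does not increase the worst-case leakage, so we consider outputs in $\bZ^k$. The \emph{error probability} of a mechanism is $\max_x\bP(Y\ne H\mid X=x)$. We write $\delta^*(\eps)$ for the infimum of the error probability over $\eps$-PML mechanisms. Likewise, $\eps^*(\delta)$ is the infimum of those $\eps$ for which some $\eps$-PML mechanism has error probability at most $\delta$.

\subsection{The Laplace Mechanism}
The Laplace mechanism adds to each bin independent noise with density proportional to $e^{-|t|/b}$. Its expected $\ell_1$-error is $kb$, and the main theorem of~\cite{source} states that it satisfies $F(2/b)$-PML. We restrict its noise to a lattice.

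\begin{definition}
The \emph{lattice Laplace mechanism} with scale $b>0$ and integer spacing $s\ge1$ outputs $Y=H+N$, where $N_1,\dots,N_k$ are independent of each other and of $X$, take values in $s\bZ$, and satisfy $\bP(N_j=t)\propto e^{-|t|/b}$.
\end{definition}

The case $s=1$ is the geometric mechanism~\cite{grs}. Summing geometric series gives
\begin{equation}\label{eq:utility}
\bP(N\neq0)\le 2ke^{-s/b},\qquad \bE\|N\|_1=\frac{ks}{\sinh(s/b)} .
\end{equation}

\subsection{Auxiliary Results}
We rely on three published facts.
\begin{itemize}
\item[(F1)] Multinomial counts are negatively associated: increasing functions of disjoint sets of counts have nonpositive covariance~\cite{na}. In particular, if each of $m$ counts is at least a given level with probability $P$, then one or more of them is so with probability at least $1-(1-P)^m\ge\frac12\min\{1,mP\}$. The same holds for counts being at most a given level.
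\item[(F2)] If $\alpha,\eta\in(0,\frac12]$ and $\eta^2\alpha n\ge3$, then $\bP(\mathrm{Bin}(n,\alpha)\ge(1+\eta)\alpha n)\ge e^{-9\eta^2\alpha n}$~\cite{ky}.
\item[(F3)] A polynomial is \emph{stable} if it does not vanish when all its variables have positive imaginary part. Differentiating a stable polynomial, or setting one variable to zero, gives a stable or identically zero polynomial~\cite[Lemma~2.4]{wagner}.
\end{itemize}

\section{PML Analysis of the Histogram Query}
\subsection{Theoretical Analysis}
We first show that the spacing can be large at almost no cost in leakage, because the fluctuations of the other records fill the gaps in the lattice.

\begin{theorem}\label{thm:main}
Let $Y$ be the output of the lattice Laplace mechanism with scale $b$ and spacing $s$, and suppose that
\begin{equation*}
\tau:=\frac{12\,(s-1)\,k^{1/s}e^{2/b}}{\alpha(n-1)}<1 .
\end{equation*}
Then, for all $i\in[n]$, all $P_X\in\cQ_\alpha$ and all outcomes $y$,
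\begin{equation*}
\ell(D_i\to y)\le F\Big(\frac2b+\log\frac1{1-\tau}\Big).
\end{equation*}
\end{theorem}

\begin{IEEEproof}
By symmetry we take $i=1$.

\emph{Step 1: Decomposition.} This step is valid for any independent additive noise with mass function $\varphi$ on $\bZ^k$. For $m\ge2$ write $p_m=\alpha\one+\rho\tilde p_m$ with $\tilde p_m$ a distribution. Generate $D_m$ by drawing $Z_m\sim\tilde p_m$ and, independently, declaring the record \emph{free} with probability $k\alpha$. A free record is uniform on $[k]$, and any other record equals $Z_m$.

We condition throughout on $Z_m=z_m$ for all $m\ge2$. Let $S$ be the set of free records and $B$ their histogram. The pair $(S,B)$ has probability
\begin{equation*}
W(S,B)=\rho^{\,n-1-|S|}\alpha^{|S|}\frac{|S|!}{\prod_c B_c!},
\end{equation*}
with $0^0=1$, and $H'=B+\sum_{m\notin S}e_{z_m}$. Here and below, $m$ ranges over $\{2,\dots,n\}$. Fix $y$ and put
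\begin{equation*}
\omega_j(S,B):=W(S,B)\,\varphi\Big(y-e_j-B-\sum_{m\notin S}e_{z_m}\Big),\qquad a_j:=\sum_{S,B}\omega_j(S,B).
\end{equation*}
Thus $a_j=\bP(Y=y\mid D_1=j,Z=z)$. Fix $j$ with $a_j>0$, and let $\bP_j$ and $\bE_j$ refer to the posterior distribution $\omega_j/a_j$.

For $c\ne l$ and an integer $t\ge0$, let
\begin{equation*}
R_t(c,l):=\prod_{r=1}^{t}\frac{(B_c+1-r)_+}{B_l+r}.
\end{equation*}
If $B_c\ge t$, the injective map $B\mapsto B-te_c+te_l$ multiplies $W$ by $R_t(c,l)$. Otherwise $R_t(c,l)=0$. In particular, $\omega_l(S,B-e_l+e_j)=R_1(l,j)\,\omega_j(S,B)$ when $B_l\geq1$, since the argument of $\varphi$ is unchanged. Summing gives
\begin{equation}\label{eq:one}
\frac{a_l}{a_j}\ge\bE_j\Big[\frac{B_l}{B_j+1}\Big],
\end{equation}
which also holds trivially for $l=j$.

\emph{Step 2: Shifting the noise.} Lattice Laplace noise satisfies $\varphi(d+se_c-se_l)\ge e^{-2s/b}\varphi(d)$ for all $d\in\bZ^k$. Hence, whenever the shifted vectors are nonnegative,
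\begin{align*}
\omega_j(S,B-se_c+se_l)&\ge e^{-2s/b}R_s(c,l)\,\omega_j(S,B),\\
\omega_l\big(S,B-(s-1)e_j+(s-1)e_l\big)&\ge e^{-2s/b}R_{s-1}(j,l)\,\omega_j(S,B).
\end{align*}
Summing yields
\begin{align}
\bE_j[R_s(c,l)]&\le e^{2s/b} &&(c\ne l),\label{eq:moment}\\
a_l/a_j&\ge e^{-2s/b}\,\bE_j[R_{s-1}(j,l)] &&(l\ne j).\label{eq:two}
\end{align}
We will prove that
\begin{equation}\label{eq:goal}
a_l\ge e^{-2/b}(1-\tau)\,a_j\qquad(l\ne j).
\end{equation}
For $s=1$ this is~\eqref{eq:two}. Assume from now on that $s\ge2$, so that $\tau<1$ gives $\mu>12(s-1)\ge12$.

Define
\begin{equation*}
\Psi:=\Big(1-\frac{s-1}{B_j+1}\Big)_+\frac{B_l}{B_l+s-1}\in[0,1].
\end{equation*}
Comparing factor by factor, $R_{s-1}(j,l)\,(B_l/(B_j+1))^{s-1}\ge\Psi^{s-1}\ge\Psi^s$. Multiply the power $1/s$ of~\eqref{eq:two} by the power $(s-1)/s$ of~\eqref{eq:one} and apply H\"older's inequality. This gives
\begin{equation}\label{eq:holder}
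e^{2/b}\,\frac{a_l}{a_j}\ge\bE_j[\Psi]\ge1-2(s-1)\,\bE_j\Big[\frac1{B_j+s}+\frac1{B_l+s}\Big].
\end{equation}
The last step uses $\min\{1,\frac{s-1}{B_j+1}\}\le\frac{2(s-1)}{B_j+s}$ and $B_l+s\le2(B_l+s-1)$. It remains to show that the free counts are large under the posterior, whatever $y$ is.

\emph{Step 3: The largest free count is large.} Let $M:=\max_cB_c$. We claim that
\begin{equation}\label{eq:cdf}
\bP_j(M\le t)\le\frac{t+1}{\mu}\,\bP_j(M\le t+1),\qquad t=0,1,2,\dots
\end{equation}
This is trivial for $t\ge\mu$, so let $t<\mu$ and consider $(S,B)$ with $M\le t$. Then $|S|\le kt<k\mu$, so more than $\rho(n-1)$ indices $m$ lie outside $S$. Declaring such a record free without changing its bin preserves $H'$. Therefore
\begin{align*}
\alpha(|S|+1)\,\omega_j(S,B)&=\rho\,(B_{z_m}+1)\,\omega_j(S\cup\{m\},B+e_{z_m})\\
&\le\rho\,(t+1)\,\omega_j(S\cup\{m\},B+e_{z_m}).
\end{align*}
Averaging over $m\notin S$, we obtain
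\begin{equation*}
\omega_j(S,B)\le\frac{t+1}{\mu}\cdot\frac1{|S|+1}\sum_{m\notin S}\omega_j(S\cup\{m\},B+e_{z_m}).
\end{equation*}
Now sum over all $(S,B)$ with $M\le t$. Each pair $(S',B')$ on the right has largest count at most $t+1$ and occurs at most $|S'|=|S|+1$ times. This proves~\eqref{eq:cdf}.

Let $t_0$ be the largest integer smaller than $\mu/2$. By~\eqref{eq:cdf} and $\mu>12$,
\begin{equation}\label{eq:deficit}
\bE_j\big[(\tfrac\mu2-M)_+\big]\le\sum_{t=0}^{t_0}\bP_j(M\le t)\le2\,\bP_j(M\le t_0)\le2\prod_{r=1}^4\Big(\frac12+\frac r{12}\Big)<\frac12 .
\end{equation}

\emph{Step 4: Every free count is large.} Fix any bin $c$, and put $\kappa:=k^{1/s}e^{2/b}$ and $Q:=(M-s+1)_+/(B_c+s)$. Distinguishing whether or not $M=B_c$, we have $Q^s\le1+\sum_{c'\ne c}R_s(c',c)$. So~\eqref{eq:moment} gives $\bE_j[Q^s]\le\kappa^s$, and hence $\bE_j[Q]\le\kappa$. Moreover,
\begin{equation*}
\frac{\mu/2-s+1}{B_c+s}\le Q+\frac{(\mu/2-M)_+}{2}.
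\end{equation*}
Since $\mu/2-s+1\ge5\mu/12$ and $\kappa\ge1$, it follows from~\eqref{eq:deficit} that
\begin{equation*}
\bE_j\Big[\frac1{B_c+s}\Big]\le\frac{12}{5\mu}\Big(\kappa+\frac14\Big)\le\frac{3\kappa}{\mu}.
\end{equation*}
Substituting this in~\eqref{eq:holder} proves~\eqref{eq:goal}.

\emph{Step 5: Conclusion.} Inequality~\eqref{eq:goal} is trivial when $a_j=0$, and it is preserved by averaging over $z$. With $\lambda=2/b-\log(1-\tau)$, we finish as in~\cite{source}:
\begin{align*}
\bP(Y=y)&\ge\big(p_1(j)+(1-p_1(j))e^{-\lambda}\big)\,\bP(Y=y\mid D_1=j)\\
&\ge e^{-F(\lambda)}\,\bP(Y=y\mid D_1=j).
\end{align*}
\end{IEEEproof}

To compare with~\cite{source} at equal leakage, we double the scale and spend the saved half of the budget on the spacing.

\begin{corollary}\label{cor:main}
Let $\lambda>0$ and suppose that $\delta:=2k\exp(-\lambda^2e^{-\lambda}\mu/96)<1$. The lattice Laplace mechanism with $b=4/\lambda$ and $s=\lceil\lambda e^{-\lambda}\mu/24\rceil$ satisfies $F(\lambda)$-PML and has error probability at most $\delta$.
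\end{corollary}

\begin{IEEEproof}
We have $s/b\ge\log(2k/\delta)$. By~\eqref{eq:utility} this gives the error bound, and it also gives $k^{1/s}\le e^{\lambda/4}$. Hence $\tau\le\frac\lambda2e^{-\lambda/4}\le1-e^{-\lambda/2}$. Since $F$ is increasing, Theorem~\ref{thm:main} gives the claim.
\end{IEEEproof}

At leakage $F(\lambda)$, the Laplace mechanism has expected $\ell_1$-error $2k/\lambda$ for every $n$. By~\eqref{eq:utility}, the expected error in Corollary~\ref{cor:main} decays exponentially in $n$.

\subsection{Optimality}
All our converse results follow from one inequality.

\begin{lemma}\label{lem:converse}
Consider an $\eps$-PML mechanism with error probability at most $\delta$. Let the records be i.i.d.\ with distribution $p\in\cP_\alpha$, and put $L_c:=H_c/(np(c))$. Let $\mathcal G$ be a finite family of functions of the form $g(H)=L_j-e^\eps\ip{r}{L}$ with $j\in[k]$ and $r\in\cP_\alpha$. Then
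\begin{equation*}
(1-\delta)\,\bE\Big[\max_{g\in\mathcal G}\,(g(H))_+\Big]\le\delta\,\bE\Big[\max_{g\in\mathcal G}\,(-g(H))_+\Big].
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Replacing the prior of $D_i$ by $r$ keeps $P_X$ in $\cQ_\alpha$ and does not change $\bP(Y=y\mid D_i=c)$. Hence
\begin{equation*}
\bP(Y=y\mid D_i=j)\le e^\eps\sum_c r(c)\,\bP(Y=y\mid D_i=c).
\end{equation*}
The average of $\bP(Y=y\mid D_i=c)$ over $i$ is $\bE[L_c\one\{Y=y\}]$. So $\bE[g(H)\one\{Y=y\}]\le0$ for all $g\in\mathcal G$ and all $y$.

If $y$ is a possible histogram, let $g_y$ maximize $g(y)$ over $\mathcal G\cup\{0\}$. Otherwise let $g_y=0$. Summing over $y$ gives $\bE[g_Y(H)]\le0$. On $\{Y=H\}$ we have $g_Y(H)=\max_g(g(H))_+$, and in all cases $g_Y(H)\ge-\max_g(-g(H))_+$. The claim follows because $\bP(Y\ne H\mid X)\le\delta$.
\end{IEEEproof}

\begin{theorem}\label{thm:order}
There is an absolute constant $c_0>0$ such that, for all $n,k,\alpha$ and all $0<\eps\le1/4$,
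\begin{equation*}
c_0\min\big\{1,\;ke^{-36\,\alpha\eps^2n}\big\}\le\delta^*(\eps)\le2k\,e^{-\alpha\eps^2n/250}.
\end{equation*}
\end{theorem}

\begin{IEEEproof}
The upper bound is trivial if it is at least one. Otherwise it follows from Corollary~\ref{cor:main} with $\lambda=\eps$, since $F(\eps)\le\eps$, $\mu\ge\alpha n/2$ and $192e^{1/4}<250$.

For the lower bound, apply Lemma~\ref{lem:converse} with $p=r=\pi^k$ and all $j\le k-1$. Note that $\ip pL=1$. Writing $\bar\mu=\alpha n$, we get
\begin{equation}\label{eq:maxmin}
(1-\delta)\,\bE\Big[\big(\max_{j<k}H_j-e^\eps\bar\mu\big)_+\Big]\le\delta\,\bE\Big[\big(e^\eps\bar\mu-\min_{j<k}H_j\big)_+\Big].
\end{equation}

Suppose first that $\bar\mu<12$, and let $t=\lceil3\bar\mu/2\rceil\le\min\{n,18\}$. Then $t-e^\eps\bar\mu\ge t/7$ and $\bP(H_1=t)\ge(\bar\mu/t)^t4^{-\bar\mu}$. Either $t=1$ or $t\le3\bar\mu$, so the expectation on the left of~\eqref{eq:maxmin} is at least $3^{-17}4^{-12}\bar\mu/7$. The one on the right is at most $e^{\eps}\bar\mu$. Thus $\delta$ is at least an absolute constant.

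Now suppose that $\bar\mu\ge12$. Put
\begin{equation*}
w=\min\{\bar\mu,\sqrt{\bar\mu\log k}\},\qquad t=\max\{2\eps\bar\mu,\,w/3\}\le\bar\mu/2 .
\end{equation*}
Then $(e^\eps-1)\bar\mu\le0.6\,t$. For $j<k$ and $\sigma\ge0$ we have $\bE[e^{\sigma(\bar\mu-H_j)}]\le e^{\bar\mu\sigma^2/2}$. Jensen's inequality therefore bounds $\bE[(\bar\mu-\min_{j<k}H_j)_+]$ by $\sqrt{2\bar\mu\log k}$. This expectation is also at most $\bar\mu$, and hence at most $\sqrt2w$. So~\eqref{eq:maxmin} implies
\begin{equation*}
0.4\,t\,(1-\delta)\,\bP\big(\max_{j<k}H_j\ge\bar\mu+t\big)\le5\,t\,\delta .
\end{equation*}
By (F2) with $\eta=\max\{t/\bar\mu,\sqrt{3/\bar\mu}\}$,
\begin{equation*}
\bP(H_1\ge\bar\mu+t)\ge e^{-27}\min\{e^{-36\eps^2\bar\mu},\,1/k\}.
\end{equation*}
Applying (F1) to the $k-1\ge k/2$ counts completes the proof.
\end{IEEEproof}

For $\delta$ below an absolute constant, Theorem~\ref{thm:order} shows that $\Theta(\log(k/\delta)/(\alpha\eps^2))$ records are necessary and sufficient. The lattice Laplace mechanism attains this order.

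\subsection{Sharp Asymptotics for Many Bins}
We next determine the constants. Let $\psi(x):=x\log x-x+1$, with $\psi(0)=1$. For $\theta\in[0,1]$ and $u,v\ge0$, define
\begin{align*}
\mathcal R(u,v)&:=\big\{(x_1,x_2)\in[1,\infty)\times[0,1]:\ (\psi(x_1)-u)_++(\psi(x_2)-u)_+\le v\big\},\\
\Gamma(\theta,u,v)&:=\min_{(x_1,x_2)\in\mathcal R(u,v)}\frac{\theta+(1-\theta)x_2}{x_1}.
\end{align*}
The set $\mathcal R(u,v)$ is compact. Its coordinates describe an overfull and an underfull bin, each relative to its mean.

\begin{theorem}\label{thm:large}
Consider a sequence of parameters $(n,k,\alpha,\delta)$ along which $k\to\infty$, $\delta\to0$ and
\begin{equation*}
k\alpha\to\theta,\qquad\frac{\log k}{\alpha n}\to u<\infty,\qquad\frac{\log(1/\delta)}{\alpha n}\to v<\infty .
\end{equation*}
Then $\eps^*(\delta)\to-\log\Gamma(\theta,u,v)$, where $-\log0=\infty$.
\end{theorem}

\begin{IEEEproof}
Write $\Gamma=\Gamma(\theta,u,v)$. The assumptions imply $\alpha\to0$ and $\mu\sim\alpha n\to\infty$.

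\emph{Step 1: The mechanism.} Let $C,U_1,U_2,\dots$ be uniform on $[k]$ and let $\bP(T=t)=\frac1{(t+1)(t+2)}$ for $t\ge0$, all independent. Put
\begin{equation*}
A=Te_C-(e_{U_1}+\dots+e_{U_T}),
\end{equation*}
and let $A'$ be an independent copy, built from $T'$ and $C'$. Let $K$ be the equal mixture of the distribution of $A-A'$ and the uniform distribution on $\{d\in\bZ^k:\|d\|_1\le6k\mu\}$. This ball has $V\le(2e(6\mu+1))^k$ points.

The mechanism adds to $H$ the sum of $G$ independent samples from $K$, where $\bP(G=t)=(1-\delta)\delta^t$ for $t\ge0$. Its error probability is at most $\delta$, and its noise distribution satisfies
\begin{equation}\label{eq:resolvent}
\varphi\ge\delta\,K*\varphi .
\end{equation}

We use the notation from Step~1 of the proof of Theorem~\ref{thm:main}. Fix $z$ and $y$ such that the $a_c$ are not all zero. Choose $j\ne l$ with $a_j$ largest and $a_l$ smallest, and put $\beta:=|S|/k$. By~\eqref{eq:one},
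\begin{equation}\label{eq:ratio}
\frac{\ip{p_1}{a}}{a_j}\ge\frac{\ip{\pi^l}{a}}{a_j}\ge\bE_j\Big[\frac{k\alpha\beta+\rho B_l}{B_j+1}\Big].
\end{equation}
We show that the right side is at least $\Gamma-o(1)$. All error terms will be uniform in $z$, $y$, $j$ and $l$.

\emph{Step 2: The average free count.} Let $f$ be the distribution of $H'$ given $Z=z$. Put $h_z=\sum_me_{z_m}$ and $\mathcal A=\{h\in\bZ^k:\|h-h_z\|_1\le2k\mu\}$. We always have $\|H'-h_z\|_1\le2|S|$, and a priori $|S|$ is binomial with mean $k\mu$. Since $\bP(|S|\le2k\mu)\ge\frac12$, it follows that $f*K\ge1/(4V)$ on $\mathcal A$. Then~\eqref{eq:resolvent} gives
\begin{equation*}
a_j\ge\frac{\delta}{4V}\sum_{h\in\mathcal A}\varphi(y-e_j-h).
\end{equation*}
For $0<\eta<1$, the event $\beta\le(1-\eta)\mu$ forces $H'\in\mathcal A$. By the Chernoff bound, its prior probability is at most $e^{-\eta^2k\mu/2}$. Consequently
\begin{equation*}
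\bP_j\big(\beta\le(1-\eta)\mu\big)\le\frac{4V}{\delta}\,e^{-\eta^2k\mu/2}.
\end{equation*}
Because $\log(4V/\delta)=o(k\mu)$, this tends to zero for some sequence $\eta\to0$.

\emph{Step 3: Two individual counts.} Let $f_S$ be the multinomial distribution of $B$ given $S$, and put $\Lambda:=(f_S*K)(B)/f_S(B)$. Applying~\eqref{eq:resolvent} for each $S$ and summing gives $\bE_j[\Lambda]\le1/\delta$. By Markov's inequality and Step~2, the event
\begin{equation}\label{eq:good}
\beta>(1-\eta)\mu\quad\text{and}\quad\Lambda\le\mu/\delta
\end{equation}
has posterior probability $1-o(1)$. We now bound $\Lambda$ from below on this event.

For $d\in\bZ^k$, let $\chi(d)=1/\prod_cd_c!$ if $d\ge0$ and $\chi(d)=0$ otherwise. Let $\bar d$ be the mean of the coordinates of $d$. For $U$ uniform on $[k]$,
\begin{equation*}
\bE[\chi(d+e_U)]\ge\frac{\chi(d)}{\bar d+1}\quad(d\ge0),\qquad\bE[\chi(d-e_U)]=\bar d\,\chi(d)\quad(d\in\bZ^k),
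\end{equation*}
where the inequality is Jensen's. Condition on $(T,C,T',C')=(t,j,t',l)$ with $t\le B_j$ and $t'\le\beta$. The vector $B-A+A'$ is obtained from $B-te_j+t'e_l$ by adding $t$ uniform unit vectors and then subtracting $t'$ of them. The mean coordinate is at most $\beta+\beta/k$ during the additions and at least $\beta$ during the subtractions. Hence the conditional mean of $f_S(B-A+A')/f_S(B)=\chi(B-A+A')/\chi(B)$ is at least
\begin{equation}\label{eq:products}
\Big(1+\frac1\beta+\frac1k\Big)^{-t}\ \prod_{r=1}^{t}\frac{B_j+1-r}{\beta}\ \prod_{r=1}^{t'}\frac{\beta}{B_l+r}.
\end{equation}

Put $x_1=\max\{B_j/\beta,1\}$ and $x_2=\min\{B_l/\beta,1\}$. Take $t=(B_j-\lceil\beta\rceil)_+\le x_1\beta$ and $t'=(\lfloor\beta\rfloor-B_l)_+$. Comparing sums with integrals, the logarithms of the two products in~\eqref{eq:products} are at least $\beta\psi(x_1)-1$ and $\beta\psi(x_2)-1-\log\beta$.

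The choice $(T,C)=(t,j)$ has probability $1/(k(t+1)(t+2))$. We may instead choose $T=0$, which has probability $\frac12$ and makes the first product empty. The same two options are available for $(T',C')$. Taking the better option in each case,
\begin{equation*}
\frac{\log\Lambda}{\beta}\ge\Big(\psi(x_1)-\frac{\log k}\beta\Big)_++\Big(\psi(x_2)-\frac{\log k}\beta\Big)_+-x_1\cdot O\Big(\frac1k+\frac{\log\beta}{\beta}\Big).
\end{equation*}
On the event~\eqref{eq:good} we therefore have
\begin{equation*}
(\psi(x_1)-u)_++(\psi(x_2)-u)_+\le v+o(1)\,x_1 .
\end{equation*}
Since $\psi$ is superlinear, $x_1$ is bounded. By compactness, $(x_1,x_2)$ is within $o(1)$ of $\mathcal R(u,v)$. The quantity inside the expectation in~\eqref{eq:ratio} is always nonnegative, and on~\eqref{eq:good} it is at least
\begin{equation*}
\frac{k\alpha+\rho x_2}{x_1+1/\beta}\ge\Gamma-o(1).
\end{equation*}
Thus $\ip{p_1}{a}\ge(\Gamma-o(1))\,a_c$ for all $c$. Averaging over $z$ gives $\liminf e^{-\eps^*(\delta)}\ge\Gamma$.

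\emph{Step 4: The converse.} If $u=v=0$, then $\Gamma=1$ and nothing remains to be proved. Otherwise, suppose that for some fixed $\eps$ with $e^{-\eps}>\Gamma$ there are $\eps$-PML mechanisms with error probability at most $\delta$ along a subsequence.

Move a minimizer in the definition of $\Gamma$ slightly towards $(1,1)$. By convexity we obtain a fixed pair $(x_1,x_2)$ and a fixed $\eta>0$ such that $x_1>e^\eps(\theta+\eta+(1-\theta)x_2)$ and
\begin{equation}\label{eq:cases}
\begin{cases}
(\psi(x_1)-u)_++(\psi(x_2)-u)_+<v&\text{if }v>0,\\
\psi(x_1)<u\ \text{ and }\ \psi(x_2)<u&\text{if }v=0.
\end{cases}
\end{equation}

Apply Lemma~\ref{lem:converse} with $p=\pi^k$, all $j$, and all $r\in\{\pi^1,\dots,\pi^k\}$. Since $\bE[e^{\alpha nL_c}]\le e^{(e-1)\alpha n}$ for each $c$, we have $\bE[\max_cL_c]\le e-1+\log k/(\alpha n)=O(1)$. So the right side in the lemma is $O(\delta)$.

For the left side, choose two disjoint groups of $\lfloor(k-1)/2\rfloor$ bins in $[k-1]$. Let $\mathcal E$ be the event that $L_j\ge x_1$ for some $j$ in the first group and $L_l\le x_2$ for some $l$ in the second. Since $\alpha\to0$, Stirling's formula gives
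\begin{equation*}
\bP(L_1\ge x_1)\ge e^{-\mu(\psi(x_1)+o(1))},\qquad\bP(L_1\le x_2)\ge e^{-\mu(\psi(x_2)+o(1))}.
\end{equation*}
One condition defining $\mathcal E$ is increasing in the counts and the other is decreasing. By (F1) they are nonnegatively correlated, and
\begin{equation*}
\bP(\mathcal E)\ge\frac14\prod_{r=1}^{2}\min\big\{1,\,e^{\mu(u-\psi(x_r)-o(1))}\big\}.
\end{equation*}
By~\eqref{eq:cases} and $\delta\to0$, this implies $\bP(\mathcal E)/\delta\to\infty$.

Finally, $\alpha\sum_cL_c=\frac1n\sum_i\alpha/p(D_i)$ is an average of independent $[0,1]$-valued variables with mean $k\alpha$. By Hoeffding's inequality it exceeds $k\alpha+\eta$ with probability at most $e^{-2\eta^2n}$, which is $o(\delta)$ because $n\ge k\mu$. On the rest of $\mathcal E$,
\begin{equation*}
L_j-e^\eps\ip{\pi^l}{L}\ge x_1-e^\eps(k\alpha+\eta+\rho x_2),
\end{equation*}
and the right side has a positive limit. Hence the left side in Lemma~\ref{lem:converse} is not $O(\delta)$, a contradiction.
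\end{IEEEproof}

The case $v=0$ gives a sharp threshold. Fix $\eps>0$. The function $\Gamma(\theta,\cdot,0)$ decreases continuously from $1$ to $0$, strictly while it is positive, so there is a unique $u_\eps$ with $\Gamma(\theta,u_\eps,0)=e^{-\eps}$. By Theorem~\ref{thm:large}, $\delta^*(\eps)$ tends to zero if $u<u_\eps$ and stays bounded away from zero if $u>u_\eps$. The threshold is thus at
\begin{equation*}
n=\frac{\log k}{\alpha\,u_\eps},\qquad\text{where}\quad u_\eps\sim\frac{\eps^2}{2(2-\theta)^2}\quad\text{as }\eps\to0 .
\end{equation*}
The expansion holds because $\psi(x)=u$ has the roots $1\pm\sqrt{2u}+O(u)$.

\subsection{Sharp Asymptotics for a Fixed Number of Bins}
Now fix $k$, $\alpha$ and $0<\eps<\log(1/\alpha)$. For $\eps\ge\log(1/\alpha)$ every mechanism satisfies $\eps$-PML. For $z\in[k]$ define
\begin{equation*}
\xi^z(c):=\frac{\one\{c=1\}-e^\eps\pi^2(c)}{\pi^z(c)},\qquad I_z:=\max_{t\ge0}\Big(-\log\sum_c\pi^z(c)\,e^{t\xi^z(c)}\Big).
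\end{equation*}
Since $\ip{\pi^z}{\xi^z}=1-e^\eps<0$ and $\xi^z(1)>0$, the maximum is positive and is attained at a unique $t_z\in(0,\infty)$. Put $I^*:=\min_zI_z$ and $t^*:=\max_zt_z$. By symmetry, only $z\le3$ need be examined.

\begin{theorem}\label{thm:fixed}
For all $n$,
\begin{equation}\label{eq:fixed}
\delta^*(\eps)\le\binom{n+k-1}{k-1}\frac{e^{t^*/\alpha-(n-1)I^*}}{e^\eps-1}.
\end{equation}
Moreover, $\delta^*(\eps)=\exp(-nI^*+O(\log n))$ as $n\to\infty$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Reduction.} Let $\delta$ be the right side of~\eqref{eq:fixed}, which we may assume is less than one. The mechanism outputs $H$ with probability $1-\delta$. Otherwise it outputs one of the $\binom{n+k-1}{k-1}$ histograms uniformly at random.

The constraint $\bP(Y=h\mid D_1=j)\le e^\eps\bP(Y=h)$ is affine in each $p_m$, so we may assume $p_m=\pi^{z_m}$ for $m\ge2$. Fix a histogram $h$ and now let $a_c:=\bP(H'=h-e_c)$. Relabel the bins so that $a_1$ is largest and $a_2$ is smallest. Then $\ip{p_1}a\ge\ip{\pi^2}a$, and all constraints at $h$ follow from
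\begin{equation*}
(1-\delta)\big(a_1-e^\eps\ip{\pi^2}{a}\big)\le e^{t^*/\alpha-(n-1)I^*}.
\end{equation*}
It therefore suffices to assume $a_1>e^\eps\ip{\pi^2}a$ and prove
\begin{equation}\label{eq:rare}
-\log a_1\ge(n-1)I^*-t^*/\alpha .
\end{equation}

\emph{Step 2: A monotonicity property.} When $a_c>0$, let $\nu_c$ be the distribution of $(D_2,\dots,D_n)$ given $H'=h-e_c$, and put
\begin{equation*}
d_{m,c}:=\nu_c(D_m=1)-\nu_1(D_m=1).
\end{equation*}
When $a_c=0$, put $d_{m,c}=0$. We claim that
\begin{equation}\label{eq:d}
d_{m,c}\ge0\qquad\text{and}\qquad\sum_md_{m,c}\le1 .
\end{equation}
Only the case $c\ne1$, $a_c>0$ needs proof. There the sum equals $h_1-(h_1-1)=1$. For the sign, consider the polynomial in $\zeta_1,\zeta_2,w_2,\dots,w_k$ given by
\begin{equation*}
(\zeta_1+w_c)\Big(p_m(1)\zeta_2+\sum_{l\ge2}p_m(l)w_l\Big)\prod_{i\ne1,m}\Big(p_i(1)+\sum_{l\ge2}p_i(l)w_l\Big).
\end{equation*}
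It is stable, because each factor has positive imaginary part when all variables do. With $q=\nu_1(D_m=1)$ and $q'=\nu_c(D_m=1)$, its coefficient of $\prod_{l\ge2}w_l^{h_l}$ is
\begin{equation*}
a_1\zeta_1(1-q+q\zeta_2)+a_c(1-q'+q'\zeta_2).
\end{equation*}
This polynomial is nonzero, and hence stable by (F3). At $\zeta_2=\sqrt{-1}$, its root in $\zeta_1$ has imaginary part
\begin{equation*}
\frac{a_c}{a_1}\cdot\frac{q-q'}{(1-q)^2+q^2}.
\end{equation*}
Stability forces $q\le q'$, which proves~\eqref{eq:d}.

\emph{Step 3: The entropy bound.} Let $q_m$ be the distribution of $D_m$ under $\nu_1$. For every $c$,
\begin{equation*}
a_1\,\frac{q_m(c)}{p_m(c)}=\bP(H'-e_{D_m}=h-e_1-e_c)=a_c\,\frac{q_m(1)+d_{m,c}}{p_m(1)}.
\end{equation*}
The numbers $r_c:=e^\eps\pi^2(c)a_c/a_1$ sum to less than one by assumption. Hence
\begin{equation*}
\ip{q_m}{\xi^{z_m}}=\frac{q_m(1)\,(1-\sum_cr_c)-\sum_cr_cd_{m,c}}{p_m(1)}\ge-\frac1\alpha\sum_cr_cd_{m,c}.
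\end{equation*}
We now use the superadditivity of relative entropy with respect to a product measure, then the Gibbs variational inequality, and finally~\eqref{eq:d}:
\begin{align*}
-\log a_1&=\KL(\nu_1\,\|\,p_2\times\dots\times p_n)\ge\sum_m\KL(q_m\|p_m)\\
&\ge\sum_m\big(I_{z_m}+t_{z_m}\ip{q_m}{\xi^{z_m}}\big)\ge(n-1)I^*-\frac{t^*}{\alpha}.
\end{align*}
This proves~\eqref{eq:rare} and hence~\eqref{eq:fixed}.

\emph{Step 4: The converse.} Choose $z$ with $I_z=I^*$, and let $q^*(c)\propto\pi^z(c)e^{t_z\xi^z(c)}$. This distribution has full support and satisfies $\ip{q^*}{\xi^z}=0$ and $\KL(q^*\|\pi^z)=I^*$. Round $nq^*$ to a histogram and move a bounded number of records from bin $2$ to bin $1$. Since $\xi^z(1)>0>\xi^z(2)$, for large $n$ this gives a histogram $h=nq^*+O(1)$ with $\ip h{\xi^z}\ge1$.

For i.i.d.\ records with distribution $\pi^z$, the method of types~\cite[Ch.~11]{ct} gives
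\begin{equation*}
\bP(H=h)\ge(n+1)^{-k}e^{-n\KL(h/n\,\|\,\pi^z)}=e^{-nI^*-O(\log n)}.
\end{equation*}
Apply Lemma~\ref{lem:converse} with $p=\pi^z$, $j=1$ and $r=\pi^2$, so that $g(H)=\ip H{\xi^z}/n$. For any $\eps$-PML mechanism with error probability $\delta$, it gives $(1-\delta)\bP(H=h)/n\le\delta\max_c|\xi^z(c)|$. This is the matching lower bound.
\end{IEEEproof}

\subsection{Numerical Examples}
The following values are evaluations of our bounds, not simulations.

Take $k=10$, $\alpha=0.05$ and leakage $F(1/2)$. The Laplace mechanism needs $b=4$ and has expected $\ell_1$-error $40$ for every $n$. For $n=10^5$, Corollary~\ref{cor:main} uses $b=8$ and $s=64$. Its error probability is below $0.01$ and its expected error is about $0.43$. For $n=10^6$, the error probability is below $10^{-32}$.

For few bins, Theorem~\ref{thm:fixed} is effective on smaller databases. Take $n=1000$, $k=2$, $\alpha=0.2$ and $\eps=1/2$. Then $I^*\approx0.0272$ and $t^*/\alpha\approx0.68$, so~\eqref{eq:fixed} is below $10^{-8}$. At the same leakage, the Laplace mechanism has expected error about $5.9$.

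\section{Discussion and Conclusions}
A lower bound on the bin probabilities is worth much more than the factor $1-\alpha$ that it saves for the Laplace mechanism. Once $\alpha\eps^2n$ exceeds a suitable multiple of $\log k$, the entire histogram can be published unchanged with high probability, and every outcome still obeys the PML bound. This benefit persists for many bins. In the regime of Theorem~\ref{thm:large}, rounded Laplace noise needs $b\to0$ to reach error probability $\delta$, so its leakage $F(2/b)$ diverges. The optimal leakage stays bounded whenever $\theta>0$ or $u+v<1$.

The improvement relies more heavily on the model than the bound of~\cite{source} does. That bound survives if the adversary learns all other records, whereas ours use the uncertainty in those records. If only $n_0$ of them are unknown to the adversary, conditioning on the rest shows that Theorem~\ref{thm:main} holds with $n_0$ in place of $n-1$. For $s\ge2$ the lattice mechanism reveals $H$ modulo $s$ and is not differentially private. Our results concern a single release, and we make no claim about composition.

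We have not optimized the constants in Theorem~\ref{thm:main} and Theorem~\ref{thm:order}. It remains open to obtain finite-sample bounds with the sharp constants of Theorem~\ref{thm:large}, and to find the corresponding thresholds for general linear queries.

\end{document}
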